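\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\cS}{\mathcal S}
\newcommand{\Lt}{\widetilde L_k}
\newcommand{\Ut}{\widetilde U_k}
\newcommand{\Mt}{\widetilde M_k}

\title{A Short Proof of the Backward Error and Deviation Bounds\\
for Level-Based ILU($k$) Preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scott and T\r{u}ma bound the distance of an ILU($k$)-preconditioned matrix from
the identity by a term due to discarded fill and a term due to rounding. We give
a short, self-contained proof of their theorem, with the same hypotheses and
constants and for every order of summation. The rounding errors made in
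computing one entry of the factors satisfy a single additive identity. This
identity bounds every partial sum, and so gives a linear inequality for the
total error whose solution is the required bound. No products of rounding
factors are estimated, and the order of summation needs no separate argument.
The bounds for IC($k$) follow by adding one term to the identity.
\end{abstract}

\noindent\textbf{Key words.} incomplete LU factorization, incomplete Cholesky
factorization, preconditioning, backward error analysis, order of summation

\smallskip
\noindent\textbf{MSC codes.} 65F08, 65F50, 65G50

\section{Introduction}

Krylov subspace methods for a large sparse system $Ax=b$ are often
preconditioned with a level-based incomplete factorization, ILU($k$) or, when
$A$ is symmetric positive definite (SPD), IC($k$). If the factors are computed
in low precision, rounding can affect the preconditioner as much as the
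discarded fill does. Scott and T\r{u}ma~\cite[Thm.~3.2]{sctu:26} separate the
two effects in a bound on $\|A\Mt^{-1}-I\|_2$, where $\Mt$ is the computed
preconditioner. The constant in their rounding term is set by the sparsity of
the factors rather than by the order of $A$.

The substance of their theorem is an estimate for the residual of the formula
\begin{equation}
  y=\Bigl(c-\sum_{s=1}^{p-1}a_sb_s\Bigr)\Big/b_p ,
  \label{eq:y}
\end{equation}
which they quote from Higham~\cite[Lem.~8.4]{high:02}. Two requirements make
this estimate more than routine. It must hold however the numerator is summed,
and it must not involve $|c|$. The usual forward error bound for a sum does
involve $|c|$, and eliminating that term afterwards roughly doubles the constant.

We meet both requirements with one observation. The number $c$, the negated
products and the rounding errors can be written as a collection of terms that
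add up to zero. Any partial sum is the sum of some of these terms, and hence is
also minus the sum of the others. \emph{One of the two expressions does not
contain $c$.}

Section~\ref{sec:background} discusses earlier proofs and fixes the notation.
In Section~\ref{sec:main}, we turn the observation into the residual estimate
and deduce the theorem of Scott and T\r{u}ma. Only the floating-point model and
basic properties of norms are used. Section~\ref{sec:ic}, which is not needed
for that theorem, treats IC($k$), and Section~\ref{sec:conclusions} contains
closing remarks. The bounds are known; our contribution is the proof.

\section{Background and Preliminaries}
\label{sec:background}

For $A\in\mathbb R^{n\times n}$ and a level $k\ge0$, the symbolic phase of
ILU($k$) selects a lower triangular pattern $\cS_L$ and an upper triangular
pattern $\cS_U$. Both include the diagonal, and their union $\cS$ includes the
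pattern of $A$. The rule by which they are selected plays no part below. The
numerical phase computes a unit lower triangular factor and an upper triangular
factor that vanish outside $\cS$. For $(i,j)\in\cS$, their entries are given by
\begin{equation}
  u_{ij}=a_{ij}-\sum_{s<i}\ell_{is}u_{sj}\quad(i\le j),
  \qquad
  \ell_{ij}=\Bigl(a_{ij}-\sum_{s<j}\ell_{is}u_{sj}\Bigr)\Big/u_{jj}\quad(i>j),
  \label{eq:rec}
\end{equation}
where only those $s$ with $(i,s),(s,j)\in\cS$ are included in the sums.

\subsection{Related work}
\label{sec:related}

The standard treatment of~\eqref{eq:y} is multiplicative
\cite[Lems.~3.1, 8.2 and~8.4]{high:02}. Each summand is multiplied by one factor
$1+\delta$ for every rounding it passes through. The resulting equation is
divided by the factors attached to $c$, the factors that survive are counted,
and a separate lemma bounds products of the form $\prod(1+\delta_i)^{\pm1}$.
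Higham carries this out for left-to-right evaluation and justifies the extension
to other orders informally. Scott and T\r{u}ma~\cite{sctu:26} rely on this
analysis, as do Lister, Mary and Scott~\cite{lims:26} for adaptive precision
incomplete factorizations.

Rump and Jeannerod~\cite{ruje:14} prove a residual estimate for every order of
evaluation by induction on the summation tree, with one summand left out of the
bound. They obtain the smaller constant $pu$ in place of $pu/(1-pu)$, where $u$
is the unit roundoff, but they use properties of rounding to nearest that the
standard model does not supply. Lange and Rump~\cite{laru:17,laru:19} refine
such estimates for summation and work with the sum of the absolute values of the
local errors, as we do.

Writing a total error as a sum of local errors is a classical device. It appears
in Reid's analysis of Gaussian elimination~\cite{reid:71}, in Higham's analysis
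of general summation~\cite[\S4.2]{high:02}, and in the recurrences on
computational trees of Hallman and Ipsen~\cite{hail:22}. The closest recent work
is that of Carson, Ma and Shao~\cite[Thms.~2 and~3, Cor.~1]{cams:26}. They write
the LU residual as a sum of local errors and then bound it in terms of the
computed factors, treating the right-looking and left-looking algorithms
separately.

We take the additive identity from this literature. The step that we have not
found there is to bound all the partial sums at once, by passing to
complementary terms, and then to solve for the total error.

\subsection{Notation and floating-point model}
\label{sec:notation}

Absolute values of matrices, and inequalities between matrices, are taken entry
by entry. As in~\cite{sctu:26}, underflow and overflow are excluded and we
assume only that
\begin{equation}
  \fl(a\;\mathrm{op}\;b)=(a\;\mathrm{op}\;b)(1+\delta),\qquad
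  |\delta|\le u,\qquad \mathrm{op}\in\{+,-,\times,/\}.
  \label{eq:model}
\end{equation}
For $pu<1$ we put $\gamma_p:=pu/(1-pu)$. The \emph{error} of an operation is its
computed result minus the exact result for the same operands.

Changes of sign are exact, so subtractions can be counted as additions. To
evaluate~\eqref{eq:y} \emph{in any order} means to start from the list
$c,\fl(-a_1b_1),\dots,\fl(-a_{p-1}b_{p-1})$, to replace two of its members by
their floating-point sum until one number remains, and to divide that number by
$b_p$.

The factors computed from~\eqref{eq:rec}, with each entry evaluated in any
order, are denoted by $\Lt=(\tilde\ell_{ij})$ and $\Ut=(\tilde u_{ij})$, and
$\Mt:=\Lt\Ut$. No row of $\cS_L$ and no column of $\cS_U$ has more than $m_k$
positions, the diagonal being counted. We write $B|_\cS$ for $B$ with its
entries outside $\cS$ set to zero, and define
\begin{equation}
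  \Delta A_k:=(A-\Mt)|_\cS,\qquad E_k:=A-\Mt-\Delta A_k .
  \label{eq:split}
\end{equation}

\section{Backward error analysis of ILU($k$)}
\label{sec:main}

\subsection{Backward error of the computed factors}

\begin{lemma}[Residual of one entry]
\label{lem:entry}
Let $b_p\ne0$ and $pu<1$, and let $\tilde y$ be the result of
evaluating~\eqref{eq:y} in any order. Put $t_s:=a_sb_s$ for $s<p$,
$t_p:=b_p\tilde y$ and $T:=|t_1|+\dots+|t_p|$. Then
\[
  |c-t_1-\dots-t_p|\le\gamma_pT .
\]
\end{lemma}

\begin{proof}
Let $z$ be the computed numerator. Denote by
$\varepsilon_1,\dots,\varepsilon_{2p-1}$ the errors of the $p-1$ products, the
errors of the $p-1$ additions, and $t_p-z$, which is $b_p$ times the error of
the division. Let $e:=\sum_r|\varepsilon_r|$. Each operation in the numerator
changes the sum of the list by its error, so
\begin{equation}
  c-t_1-\dots-t_p+\varepsilon_1+\dots+\varepsilon_{2p-1}=0 .
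  \label{eq:balance}
\end{equation}
It therefore suffices to show that $e\le\gamma_pT$.

The exact result of any addition is the sum of some of the terms
in~\eqref{eq:balance}, namely the summands and the errors that went into its two
operands. It is thus also minus the sum of the remaining terms. One of these two
sums omits $c$, so the result has magnitude at most $T+e$, and the error of the
addition is at most $u(T+e)$.

By~\eqref{eq:model}, the error of the $s$th product is at most $u|t_s|$, and
$|t_p-z|\le u|z|\le u(|t_p|+e)$. The products and the division together
therefore contribute at most one further $u(T+e)$. Hence
\begin{equation}
  e\le pu\,(T+e),
  \label{eq:self}
\end{equation}
which is $e\le\gamma_pT$.
\end{proof}

The passage from one entry to the whole matrix follows
\cite[Lem.~3.1 and Thm.~3.2]{sctu:26}. We give it in full.

\begin{lemma}[Backward error of the factors]
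\label{lem:factors}
Suppose that $m_ku<1$ and that no computed pivot $\tilde u_{jj}$ is zero. Then
\begin{enumerate}
\item[\textup{(i)}]
$|\Delta A_k|\le\gamma_{m_k}\bigl(|\Lt||\Ut|\bigr)\big|_\cS$;
\item[\textup{(ii)}] the exact incomplete factorization of
$\widetilde A:=A-\Delta A_k$ with pattern $\cS$ has factors $\Lt$ and $\Ut$ and
residual $E_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $(i,j)\in\cS$, formula~\eqref{eq:rec} is an instance of~\eqref{eq:y} with
$c=a_{ij}$, and with $b_p=\tilde u_{jj}$ if $i>j$ and $b_p=\tilde\ell_{ii}=1$
otherwise. The numbers $t_1,\dots,t_p$ are the products
$\tilde\ell_{is}\tilde u_{sj}$ with $(i,s)\in\cS_L$ and $(s,j)\in\cS_U$. Thus
$p\le m_k$, $\sum_st_s=(\Mt)_{ij}$ and $T=(|\Lt||\Ut|)_{ij}$, and
Lemma~\ref{lem:entry} gives (i).

By~\eqref{eq:split}, $\widetilde A-\Lt\Ut=E_k$, which vanishes on $\cS$. So the
computed entries satisfy~\eqref{eq:rec} exactly when $A$ is replaced by
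$\widetilde A$. As~\eqref{eq:rec} determines each entry from earlier ones, (ii)
follows.
\end{proof}

\subsection{Deviation of the preconditioned matrix}

\begin{theorem}[Deviation bound of Scott and T\r{u}ma]
\label{thm:main}
Suppose that $m_ku<1$ and that no computed pivot is zero. Then
\begin{equation}
  A\Mt^{-1}-I=E_k\Mt^{-1}+\Delta A_k\Mt^{-1}.
  \label{eq:identity}
\end{equation}
With $\tilde\eta_k:=\|E_k\Mt^{-1}\|_2$ and
$\omega_k:=\|\Delta A_k\Mt^{-1}\|_2$, we have
$\|A\Mt^{-1}-I\|_2\le\tilde\eta_k+\omega_k$ and
\begin{equation}
  \omega_k\le\gamma_{m_k}\bigl\||\Lt||\Ut|\bigr\|_2\,\|\Mt^{-1}\|_2
  \le\gamma_{m_k}\|\Lt\|_F\,\|\Ut\|_F\,\|\Mt^{-1}\|_2 .
  \label{eq:omega}
\end{equation}
\end{theorem}

\begin{proof}
Both triangular factors have nonzero diagonals, so $\Mt$ is invertible.
Then~\eqref{eq:identity} restates~\eqref{eq:split}, and the triangle inequality
gives the bound $\tilde\eta_k+\omega_k$. By Lemma~\ref{lem:factors}(i),
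$|\Delta A_kx|\le\gamma_{m_k}|\Lt||\Ut||x|$ for every vector $x$, so
\[
  \|\Delta A_k\|_2\le\gamma_{m_k}\bigl\||\Lt||\Ut|\bigr\|_2
  \le\gamma_{m_k}\|\Lt\|_F\|\Ut\|_F .
\]
Now use $\omega_k\le\|\Delta A_k\|_2\|\Mt^{-1}\|_2$.
\end{proof}

\subsection{Interpretation}
\label{sec:interpretation}

The proof of Theorem~\ref{thm:main} is now complete. Its only rounding error
argument is the proof of Lemma~\ref{lem:entry}, which can be compared with the
multiplicative proof step by step.
\begin{itemize}
\item The expansion of the computed value into products of rounding factors is
replaced by~\eqref{eq:balance}, which has the same form for every order.
\item The division by the factors attached to $c$, and the count of those that
survive, are replaced by the choice of the sum that omits $c$. We never need to
know where $c$ enters, or how many roundings a summand passes through.
\item The lemma on products of rounding factors is not needed. The constant
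$\gamma_p$ arises on solving~\eqref{eq:self}.
\end{itemize}

Nothing in Higham's lemma is lost. If $\rho:=c-\sum_st_s$ and $T>0$, the choice
$\theta_s:=\rho\,\mathrm{sign}(t_s)/T$ gives its usual form
$c=\sum_st_s(1+\theta_s)$ with $|\theta_s|\le\gamma_p$; if $T=0$, then $c=0$. If
there is no division and $p\ge2$, the exact result of the last addition is
within $e$ of $t_p$. That addition can then be grouped with the products, as the
division was, and the constant becomes $\gamma_{p-1}$.

Further roundings simply add terms to~\eqref{eq:balance} and to $e$. Suppose
that $c$ is first rounded to the working precision. The new error is at most
$u|c|$, and $|c|\le T+e$ by~\eqref{eq:balance}, so $\gamma_p$ becomes
$\gamma_{p+1}$. Suppose instead that the computed quotient $\hat y$ is stored as
$\tilde y$ in a format with unit roundoff $u'$, as in~\cite{lims:26}. Then
$t_p-z$ splits into the two errors $b_p\hat y-z$ and $t_p-b_p\hat y$. Both $z$
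and $b_p\hat y$ are within $e$ of $t_p$, so these errors are at most
$u(|t_p|+e)$ and $u'(|t_p|+e)$. The constant becomes $w/(1-w)$ with $w:=pu+u'$,
provided $w<1$. This is a rigorous form of the approximate constant given for
this case in~\cite[\S3.1]{sctu:26}.

\section{Incomplete Cholesky factorization IC($k$)}
\label{sec:ic}

Now let $A$ be SPD, let $\cS$ be symmetric, and put $\Ut=\Lt^T$. The entries
below the diagonal are computed as in~\eqref{eq:rec}, with
$u_{sj}=\ell_{js}$, and the diagonal entries from
$\ell_{ii}=(a_{ii}-\sum_{s<i}\ell_{is}^2)^{1/2}$. We assume that the square root
also has relative error at most $u$, and that there is no breakdown, meaning
that every computed radicand is positive.

\begin{lemma}[Backward error of IC($k$)]
\label{lem:ic}
If $(m_k+1)u<1$, then Lemma~\ref{lem:factors} and Theorem~\ref{thm:main} hold
for IC($k$) with the constant $\gamma_{m_k+1}$.
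\end{lemma}

\begin{proof}
Only the diagonal needs a new estimate. If $z$ is the computed radicand, then
$t_p:=\tilde\ell_{ii}^2=z(1+\delta)^2$ with $|\delta|\le u$. Put
$z':=z(1+\delta)$ and, in the proof of Lemma~\ref{lem:entry}, split $t_p-z$ into
the two errors $z'-z=\delta z$ and $t_p-z'=\delta z'$. Both $z$ and $z'$ are
within $e$ of $t_p$, so each of these errors is at most $u(|t_p|+e)$.
Thus~\eqref{eq:self} holds with $p+1$ for $p$. The proofs of
Lemma~\ref{lem:factors} and Theorem~\ref{thm:main} then apply as before.
\end{proof}

The bounds of Scott and T\r{u}ma on the size of the factor and on the
preconditioned eigenvalues follow by their own short
arguments~\cite[\S4]{sctu:26}, which we recall. Let
$\mathrm{cond}(B):=\||B^{-1}||B|\|_\infty$ and
$\mathrm{cond}^*(B):=\||B||B^{-1}|\|_\infty$, and let $\lambda_i(\cdot)$ denote
the $i$th largest eigenvalue.

\begin{corollary}[Size of the factor and preconditioned eigenvalues]
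\label{cor:ic}
Suppose that $(m_k+1)u<1/2$, so that $\gamma:=\gamma_{m_k+1}<1$. Then, for
every $i$,
\begin{enumerate}
\item[\textup{(i)}]
$a_{ii}/(1+\gamma)\le\sum_j\tilde\ell_{ij}^2\le a_{ii}/(1-\gamma)$, and hence
$\omega_k\le\frac{\gamma}{1-\gamma}\,\mathrm{tr}(A)\,\|\Mt^{-1}\|_2$;
\item[\textup{(ii)}] with $C:=|\Lt^{-1}||\Lt|$,
\[
  \bigl|\lambda_i(\Mt^{-1}A)-\lambda_i(\Mt^{-1}\widetilde A)\bigr|
  \le\gamma\,\|C\|_2^2
  \le\gamma\,\mathrm{cond}(\Lt)\,\mathrm{cond}^*(\Lt^T),
\]
and neither bound changes if $\Lt$ is multiplied on the left by a positive
diagonal matrix.
\end{enumerate}
\end{corollary}

\begin{proof}
On the diagonal, Lemma~\ref{lem:ic} states that
$|a_{ii}-\sum_j\tilde\ell_{ij}^2|\le\gamma\sum_j\tilde\ell_{ij}^2$. Rearranging
gives the first part of (i); summing over $i$ and using~\eqref{eq:omega}, with
the constant $\gamma$, gives the second.

The eigenvalues in (ii) are those of the symmetric matrices
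$\Lt^{-1}A\Lt^{-T}$ and $\Lt^{-1}\widetilde A\Lt^{-T}$, whose difference is
$F:=\Lt^{-1}\Delta A_k\Lt^{-T}$. Weyl's inequality says that the $i$th largest
eigenvalues of two symmetric matrices differ by at most the spectral norm of the
difference of the matrices. By Lemma~\ref{lem:ic}, $|F|\le\gamma\,CC^T$, so
$\|F\|_2\le\gamma\|C\|_2^2\le\gamma\|C\|_\infty\|C^T\|_\infty$, as required.
Positive row scaling of $\Lt$ does not alter $C$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The deviation bound for ILU($k$) can be proved directly from the standard model
by adding up the errors made in each entry. Identity~\eqref{eq:balance} bounds
every partial sum without reference to the entry of $A$ or to the order of
summation, and inequality~\eqref{eq:self} then gives the constant
$\gamma_{m_k}$. A square root, a rounded input or a change of storage format
each adds one term. Since only the recurrences~\eqref{eq:rec} are used, the
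proof covers every prescribed pattern. In particular, the full pattern gives the
classical bound $\gamma_n|\widetilde L||\widetilde U|$ for Gaussian
elimination~\cite[Thm.~9.3]{high:02}.

\end{document}
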